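# Optimal Lagrangian Penalties for Two-Stage Robust Optimization with Non-Binary Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the uncertain right-hand sides of a two-stage robust problem are driven by binary parameters, a penalty of Subramanyam trades these parameters for equally many uncertain objective coefficients, or *prices*, at a finite Lagrange multiplier. We ask how many prices this trade takes for other uncertainty sets, and how the multiplier depends on that number. For Lipschitz value functions on any compact uncertainty set, we determine the least multiplier over all reformulations with $r\ge2$ prices, up to a factor that depends only on $r$. It is the square of a majorizing measure functional. In particular, $n$ continuous parameters require exactly $2n+1$ prices. For $n$ parameters with $K$ levels each, the least multiplier has order $K^{2n/r-1}$, $\log^2K$ or $1$, according as $r$ is below, equal to or above $2n$. An explicit linear formulation with $O(n\log K+r)$ additional constraints attains all three rates.

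## 1 Motivation

Exact algorithms for two-stage robust optimization repeatedly search for a worst-case parameter realization. If the parameters enter only the objective of a linear second-stage problem, dualization makes this search linear apart from the description of the uncertainty set. If they enter the right-hand side, the search is bilinear.

Subramanyam [1] reduces the second situation to the first when the parameters $\xi$ are binary. The second stage chooses a copy $z\in[0,1]^n$ of $\xi$ and pays $\lambda$ times the penalty
$$e^\top z+e^\top\xi-2z^\top\xi . \tag{1}$$
Two properties make this work. The penalty equals $\|z-\xi\|_1$, so a Lipschitz constant of the value function is a sufficient multiplier. It is also affine in $z$, so $\xi$ acts only through $n$ objective coefficients.

The two properties come apart in common models.

1. *Integer demands.* Orders and arrivals are counts with many possible values.
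2. *Partial failures.* A damaged facility may retain any fraction of its capacity.
3. *Mixed disruptions.* A scenario may specify both which components fail and how much demand materializes.

In these models a norm penalty is exact but not bilinear. A quadratic penalty has a bilinear cross term, but its multiplier grows without bound as the scenarios get closer together. The extension to mixed-integer uncertainty is left open in [1]. We approach it through a quantitative question: *how many uncertain prices can replace the uncertain right-hand sides, and at what multiplier?*

## 2 Problem Formulation and Contributions

We consider the problem
$$\inf_{x\in\mathcal X}\ \sup_{\xi\in\Xi}\ \mathcal Q(x,\xi),\qquad \mathcal Q(x,\xi)=\min_{y\in\mathcal Y}\{c^\top x+q^\top y:\ Tx+Wy\ge h(\xi)\}. \tag{$\mathcal P$}$$
Here $h$ is affine, and $\Xi$ is a compact subset of a Euclidean space with at least two points. We write $d(z,\xi)=\|z-\xi\|_1$ and assume the following.

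**(A)** For every $x\in\mathcal X$, the function $\mathcal Q(x,\cdot)$ is finite and 1-Lipschitz on $(\Xi,d)$.

After scaling the costs, (A) holds for continuous linear recourse whenever $\mathcal Q$ is finite. It also holds for mixed-integer recourse whenever $\Xi$ is finite and $\mathcal Q$ is bounded. The simplest example is the *newsvendor instance*, with $\mathcal X=\Xi$ and
$$\mathcal Q(x,\xi)=\min\{e^\top y:\ y\ge\xi-x,\ y\ge x-\xi\}=d(x,\xi).$$

A *reformulation with $r$ prices and multiplier $\lambda>0$* consists of maps $p:\Xi\to[0,1]^r$ and $p_0:\Xi\to\mathbb R$, and sets $\mathcal Z(x)\subseteq\mathbb R\times[0,1]^r$, such that
$$\mathcal Q(x,\xi)=p_0(\xi)+\min_{(\eta,v)\in\mathcal Z(x)}\{\eta-2\lambda\,p(\xi)^\top v\}\qquad\text{for all }x\in\mathcal X,\ \xi\in\Xi. \tag{$\mathcal R$}$$
We denote by $\lambda_r(\Xi)$ the infimum of all $\lambda$ for which every instance satisfying (A) has such a reformulation. It is $+\infty$ if there is no such $\lambda$.

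**Remark 1.** No convexity, continuity or size restriction is placed on $p$, $p_0$ or $\mathcal Z(x)$. Thus $(\mathcal R)$ covers every model whose feasible set is independent of $\xi$ and whose objective, apart from an offset, depends on $\xi$ through $r$ bounded prices on $r$ bounded quantities. Rescaling both to $[0,1]$ prevents a large multiplier from being hidden in the units.

Throughout, $|\cdot|$ is the Euclidean norm, $\Delta$ is the diameter of $(\Xi,d)$, and $B(\xi,s)$ is the closed ball of radius $s$ in $(\Xi,d)$. For $K\ge2$, we write $\Xi_K=\{0,1/K,\dots,(K-1)/K\}^n$.

### 2.1 Literature review

Penalty reformulations for binary uncertainty appear in [1, 2]. Lefebvre and Subramanyam [3] correct the closed-form multiplier of [1] and show that a valid multiplier can be computed in polynomial time. We do not use that closed form.

For non-binary data there are two established approaches. The first keeps a non-bilinear penalty, as in exact augmented Lagrangians [4] and the associated nonlinear cuts [5, 6]. The second passes to a binary expansion [7]. Combined with (1), it gives $n\lceil\log_2K\rceil$ prices on $\Xi_K$. We know of no earlier study of the least number of prices.

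Theorem 1 below turns our question into one about maps $f$ from subsets of $\mathbb R^r$ onto $\Xi$ with $d(f(v),f(v'))\le\lambda|v-v'|^2$. Three results on such maps are closest to ours.

- Balka and Keleti [8, Theorem 4.3] show that they exist when $r$ exceeds twice the upper box dimension of $\Xi$.
- The endpoint form of Sard's theorem [9] excludes them for $r=2n$ and $\Xi=[0,1]^n$. Given Theorem 1, the threshold $2n+1$ could therefore also be derived from [8, 9].
- A recent preprint on critical values [10] obtains a sharp bound of order $N^{1/r}\log N$ for sequences of $N$ points in $\mathbb R^r$. We understand it to contain our logarithmic rate for $n=1$, and we claim no new geometric estimate for sets on a line.

To our knowledge, the two-sided formula for arbitrary sets and the critical rate for $n\ge2$ are new. The functional in our formula comes from the theory of stochastic processes [11, 12, 13]. We credit other borrowed techniques where they are used.

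### 2.2 Contributions

1. We show that the newsvendor instance is the hardest one. Every reformulation of it can be replaced, without loss, by a squared-distance penalty that works for all instances (Theorem 1).

2. Our main result (Theorem 2) is that, for $r\ge2$, the multiplier $\lambda_r(\Xi)$ equals $\mathcal M_r(\Xi)^2$ up to a factor that depends only on $r$. Here
$$\mathcal M_r(\Xi)=\inf_\mu\ \sup_{\xi\in\Xi}\int_0^{\sqrt\Delta}\mu\big(B(\xi,\rho^2)\big)^{-1/r}\,d\rho, \tag{2}$$
and $\mu$ ranges over probability measures on $\Xi$. For an explicitly listed finite set, (2) is a convex program.

3. We evaluate this formula for continuous, mixed-integer and gridded sets (Theorem 3). On grids we attain it with a compact linear formulation (Theorem 4). Table 1 compares the results with existing penalties.

**Table 1.** Exact bilinear penalties on $\Xi_K$ under (A). The orders in the last three rows are optimal, with constants depending on $n$ and $r$.

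| Penalty | Prices | Multiplier |
|---|---|---|
| Quadratic | $n$ | $K$ |
| Binary expansion with (1) | $n\lceil\log_2K\rceil$ | at most $1$ |
| Proposed | $2\le r<2n$ | $\Theta(K^{2n/r-1})$ |
| Proposed | $2n$ | $\Theta(\log^2K)$ |
| Proposed | $r\ge2n+1$ | $\Theta(1)$ |

Section 3 proves the general results, Section 4 gives the linear formulation, and Section 5 concludes.

## 3 Lagrangian Formulations with Few Prices

### 3.1 Main results

For a map $w:\Xi\to[0,1]^r$, define the Lagrangian function
$$\mathcal L(x,\xi,\lambda)=\inf_{z\in\Xi}\big\{\mathcal Q(x,z)+\lambda|w(z)-w(\xi)|^2\big\}.$$
On binary vectors, the choice $w(\xi)=\xi$ recovers (1). Our first result shows that no other type of reformulation is needed.

**Theorem 1 (Universality of squared-distance penalties).** *For $r\ge1$ and $\lambda>0$, the following are equivalent.*

1. *The newsvendor instance has a reformulation with $r$ prices and multiplier $\lambda$.*
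2. *There is a map $w:\Xi\to[0,1]^r$ with $\lambda|w(z)-w(\xi)|^2\ge d(z,\xi)$ for all $z,\xi\in\Xi$.*
3. *Every instance satisfying (A) has a reformulation with $r$ prices and multiplier $\lambda$.*

*Proof.* Assume the first statement. For $z\in\Xi$, let $(\eta(z),v(z))$ be a minimizer in $(\mathcal R)$ at $x=\xi=z$. Then
$$p_0(\xi)+\eta(z)-2\lambda p(\xi)^\top v(z)\ge d(z,\xi),$$
with equality for $\xi=z$. Add this inequality to the one with $z$ and $\xi$ exchanged, and subtract the two equalities. This gives
$$\lambda\,(p(z)-p(\xi))^\top(v(z)-v(\xi))\ge d(z,\xi). \tag{3}$$
Following Minty [14], put $w=(p+v)/2$. The second statement follows from $|(a+b)/2|^2\ge a^\top b$.

Assume the second statement. By (A), the infimum defining $\mathcal L$ is attained at $z=\xi$, so $\mathcal L=\mathcal Q$. Expanding the square gives $(\mathcal R)$ with $p=w$, $p_0=\lambda|w|^2$ and
$$\mathcal Z(x)=\{(\mathcal Q(x,z)+\lambda|w(z)|^2,\ w(z)):\ z\in\Xi\}.$$
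Finally, the first statement is a special case of the third. ∎

Theorem 1 implies $\lambda_r(\Xi)\ge\Delta/r$. Hence $\lambda_n(\{0,1\}^n)=1$, and (1) is optimal among penalties with $n$ prices.

**Remark 2.** Requiring exactness only in the worst case does not help. Suppose that a penalty $\eta(z)+p_0(\xi)-2\lambda p(\xi)^\top v(z)$ vanishes at $z=\xi$, and yields a correct worst-case realization and value for every 1-Lipschitz value function. The function $-d(x,\cdot)$ has the unique maximizer $x$, so the penalty at $(z,x)$ must be at least $d(z,x)$. This gives (3) again.

**Remark 3.** Prices for continuous uncertainty must be irregular. Fix $k$, and consider the points $\xi$ with $|p(z)-p(\xi)|\le k\,d(z,\xi)$ for all $z$. By (3), their images under $v$ are $1/(k\lambda)$ apart, so there are finitely many of them. Thus $p$ is differentiable at no more than countably many points of a box.

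We call $w:\Xi\to\mathbb R^r$ *admissible* if $|w(z)-w(\xi)|^2\ge d(z,\xi)$ for all $z,\xi$. By Theorem 1, $\sqrt{\lambda_r(\Xi)}$ is the infimum of the side lengths of cubes that contain an admissible image of $\Xi$.

In Lemmas 1–4, $r\ge2$, the set $\Xi$ is finite, and $\Delta=1$. We put $\theta=1-1/r\ge1/2$, and let $C$ denote constants that depend only on $r$ and may change between occurrences. For a probability measure $\mu$ and an integer $j\ge0$, let
$$\mu_j(\xi)=\mu(B(\xi,4^{-j})),\qquad F_\mu(\xi)=\sum_{j\ge0}2^{-j}\mu_j(\xi)^{-1/r}.$$
The integrand in (2) is monotone, so the integral lies between $F_\mu(\xi)/2$ and $F_\mu(\xi)$.

A subset of $\Xi$ is *$j$-separated* if its points have mutual distances at least $4^{1-j}$. Define
$$I_j=\sum_{\xi:\,\mu(\xi)>0}\mu(\xi)\,\mu_j(\xi)^{-1/r},\qquad S_j=\max_{\mathcal N\ j\text{-separated}}\ \sum_{t\in\mathcal N}\mu_j(t)^\theta,$$
and put $I(\mu)=\sum_j2^{-j}I_j=\int F_\mu\,d\mu$ and $S(\mu)=\sum_j2^{-j}S_j$. Both sums are finite, because $I_j$ and $S_j$ are at most the cardinality of $\Xi$.

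We also need greedy nets. Scan $\Xi$ in order of non-increasing $\mu_j$, and keep a point if its distance from each previously kept point is at least $4^{1-j}$. This produces a $j$-separated set $\mathcal N_j$ and a map $\pi_j:\Xi\to\mathcal N_j$ with
$$d(\xi,\pi_j(\xi))<4^{1-j},\qquad \mu_j(\pi_j(\xi))\ge\mu_j(\xi). \tag{4}$$
Finally, distinguishing the cases $a\le b$ and $a>b$ shows that
$$a^\theta\le a\,b^{-1/r}+b^\theta\qquad(a\ge0,\ b>0). \tag{5}$$

**Lemma 1 (Comparison of averages and packings).** *Every probability measure $\mu$ satisfies $I(\mu)\le8^rS(\mu)$ and $S(\mu)\le16I(\mu)$.*

*Proof.* Let $j\ge2$. The cells $A_t=\pi_j^{-1}(t)$, $t\in\mathcal N_j$, have diameter at most $4^{2-j}$. Hence $I_{j-2}\le\sum_t\mu(A_t)^\theta$. To each cell of positive mass, apply (5) with $a=\mu(A_t)$ and $b=8^r\mu_j(t)$. By (4), we obtain
$$I_{j-2}\le\tfrac18I_j+8^{r-1}S_j.$$
Multiplying by $2^{2-j}$ and summing gives $I(\mu)\le I(\mu)/2+4\cdot8^{r-1}S(\mu)$, which is the first claim.

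For the second claim, let $\mathcal N$ be $j$-separated. Call $t\in\mathcal N$ *regular* if $\mu_{j+1}(\xi)\le16\mu_j(t)$ for all $\xi\in B(t,4^{-j})$. For such a point,
$$\mu_j(t)^\theta\le16^{1/r}\int_{B(t,4^{-j})}\mu_{j+1}^{-1/r}\,d\mu .$$
These balls are disjoint, so the regular points contribute at most $4I_{j+1}$ to $\sum_t\mu_j(t)^\theta$.

For every other $t$, choose $t'\in B(t,4^{-j})$ with $\mu_{j+1}(t')>16\mu_j(t)$. The points $t'$ are distinct and $(j+1)$-separated, so these $t$ contribute at most $16^{-\theta}S_{j+1}\le S_{j+1}/4$. Therefore $S_j\le4I_{j+1}+S_{j+1}/4$. Multiplying by $2^{-j}$ and summing gives $S(\mu)\le8I(\mu)+S(\mu)/2$. ∎

The next lemma is the core of the lower bound. It views the newsvendor Lagrangian as a function of an arbitrary price vector. This function is almost flat near the prices that actually occur, so it can change only across empty regions of the price cube. Each empty region is useful on essentially one scale, which is why the contributions of different scales add up.

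**Lemma 2 (Space required by an admissible map).** *If $w:\Xi\to[0,L]^r$ is admissible, then $S(\mu)\le CL$ for every probability measure $\mu$.*

*Proof.* For $v\in\mathbb R^r$, define
$$g(v)=\min_{z\in\Xi}|v-w(z)|,\qquad H(v)=\sup_{\rho>0}\rho^{-r}\mu\{z:|v-w(z)|\le\rho\}.$$

We first prove a weighted Sobolev inequality by Hedberg's argument [15]. Let $A\subseteq\Xi$, and let $u$ be a compactly supported Lipschitz function with $u\ge1$ on $w(A)$. For $z\in A$, integrating along the rays from $w(z)$ and averaging over directions gives
$$1\le C\int|\nabla u(v)|\,|v-w(z)|^{1-r}\,dv.$$
For $v\notin w(\Xi)$, we also have
$$\sum_{z\in A}\mu(z)|v-w(z)|^{1-r}\le(r-1)\int_0^\infty\min\{H(v),\,\mu(A)\rho^{-r}\}\,d\rho=r\,\mu(A)^{1/r}H(v)^\theta.$$
Summing the first inequality with weights $\mu(z)$ therefore yields
$$\mu(A)^\theta\le C\int|\nabla u|\,H^\theta\,dv. \tag{6}$$

We next construct test functions. For $t\in\Xi$, let
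$$f_t(v)=\min_{z\in\Xi}\{d(t,z)+2|v-w(z)|^2\}.$$
Let $z$ be a minimizer and put $a=|v-w(z)|$. Choose $\hat z$ with $|v-w(\hat z)|=g(v)$. Comparing $z$ with $\hat z$ and using admissibility, we find
$$2a^2\le d(z,\hat z)+2g(v)^2\le(a+g(v))^2+2g(v)^2.$$
This implies $a\le3g(v)$. Since $f_t$ is a minimum of finitely many quadratics, it follows that $|\nabla f_t|\le12g$ almost everywhere. If $z'$ and $a'$ are the corresponding quantities for $t'$, then
$$d(t,t')\le d(t,z)+(a+a')^2+d(z',t')\le f_t(v)+f_{t'}(v). \tag{7}$$

Let $\mathcal N$ be $j$-separated, and put $u_t=\max\{0,\,2-4^jf_t\}$ for $t\in\mathcal N$. Then $u_t\ge1$ on $w(B(t,4^{-j}))$. By (7), the sets $\{u_t>0\}$ are pairwise disjoint. They lie in $\{g<2^{-j}\}$, because $f_t\ge2g^2$. Applying (6) to each $u_t$ gives
$$2^{-j}S_j\le C\int_{\{g<2^{-j}\}}2^jg\,H^\theta\,dv.$$
At each $v$, the terms $2^jg(v)$ that are smaller than $1$ sum to at most $2$. With $\Omega=[-1,L+1]^r$, we conclude that $S(\mu)\le C\int_\Omega H^\theta\,dv$.

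The Hardy–Littlewood maximal inequality for a probability measure states that $\operatorname{vol}\{H>\tau\}\le C/\tau$ for all $\tau>0$ [16, Theorem 7.4]. Hence
$$\int_\Omega H^\theta\,dv\le\int_0^\infty\theta\tau^{\theta-1}\min\{\operatorname{vol}\Omega,\,C/\tau\}\,d\tau\le C(\operatorname{vol}\Omega)^{1/r}=C(L+2).$$
Admissibility and $\Delta=1$ imply $L\ge r^{-1/2}$, which completes the proof. ∎

For the upper bound we divide the price cube recursively among clusters of scenarios. Losing a constant fraction of the volume at each level would be too costly. The following lemma, based on the shifted grids of Hochbaum and Maass [17], loses only a surface term, whatever the shape of the region. We write $A^\delta$ for the closed $\delta$-neighborhood of $A\subseteq\mathbb R^r$.

**Lemma 3 (Separating a prescribed volume).** *Let $U\subset\mathbb R^r$ be bounded and measurable, $\delta>0$, and $0\le m\le\operatorname{vol}U$. There is a measurable $U'\subseteq U$ with $\operatorname{vol}U'\ge m$ and*
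$$\operatorname{vol}\big(U\cap(U')^\delta\big)\le m+C_1(\delta m^\theta+\delta^r),$$
*where $C_1$ depends only on $r$.*

*Proof.* We first show that, for $\ell\ge\delta$ and $0<a\le\operatorname{vol}U$, there is a set $A\subseteq U$ with
$$a\le\operatorname{vol}A\le a+\ell^r,\qquad\operatorname{vol}(U\cap A^\delta)\le(1+3^r\delta/\ell)\operatorname{vol}A. \tag{8}$$
Take a uniformly shifted grid of cubes $G$ with side $\ell$. The expected number of sets $G^\delta$ containing a given point is at most $(1+2\delta/\ell)^r\le1+3^r\delta/\ell$. For some shift, therefore,
$$\sum_G\operatorname{vol}(U\cap G^\delta)\le(1+3^r\delta/\ell)\sum_G\operatorname{vol}(U\cap G).$$
Sort the cubes with $\operatorname{vol}(U\cap G)>0$ by increasing ratio $\operatorname{vol}(U\cap G^\delta)/\operatorname{vol}(U\cap G)$. Take the shortest initial segment that contains volume at least $a$ of $U$. Its intersection with $U$ satisfies (8).

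If $m=0$, take $U'=\emptyset$. If $0<m\le2\delta^r$, apply (8) with $a=m$ and $\ell=\delta$. The neighborhood then has volume at most $C\delta^r$ within $U$.

Otherwise apply (8) with $a=\ell^r=m/2$. This gives $m/2\le\operatorname{vol}A\le m$ and $\operatorname{vol}(U\cap A^\delta)\le\operatorname{vol}A+C\delta m^\theta$. Repeat the procedure on $U\setminus A$ with target $m-\operatorname{vol}A\le m/2$, and let $U'$ be the union of all selected sets. The target at least halves in each round, so the procedure terminates and the errors $C\delta m^\theta$ sum geometrically. ∎

The recursion in the next proof resembles the volume estimates used to embed ultrametrics in [18]. Controlling it by one sum along paths and one sum over all nodes follows Talagrand [12].

**Lemma 4 (Construction of an admissible map).** *If $F_\mu(\xi)\le M<\infty$ for all $\xi\in\Xi$, then there is an admissible map into a cube of side $CM$.*

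*Proof.* Choose an even $J$ so large that $\mathcal N_J=\Xi$. For each $\xi$, define its ancestors by $\xi^J=\xi$ and $\xi^j=\pi_j(\xi^{j+2})$ for $j=J-2,J-4,\dots,0$. Since $\mathcal N_0$ is a single point, the pairs $(j,\xi^j)$ form a rooted tree whose leaves are the points of $\Xi$.

By (4), $d(\xi,\xi^j)\le5\cdot4^{-j}$. For $j<J$, this gives $B(\xi,4^{-j-1})\subseteq B(\xi^{j+2},4^{-j})$. Using (4) again, we obtain
$$\mu_j(\xi^j)\ge\mu_{j+1}(\xi), \tag{9}$$
which also holds trivially for $j=J$. Put $\delta_j=13\cdot2^{-j}$. Two leaves with a common ancestor at level $j-2$ have distance at most $160\cdot4^{-j}\le\delta_j^2$. It therefore suffices to keep the images of sibling subtrees at level $j$ at least $\delta_j$ apart.

To each node $\alpha=(j,t)$ we assign a net volume $m_\alpha$ and a gross volume $V_\alpha$:
$$m_\alpha=\begin{cases}\delta_J^r&\text{if }\alpha\text{ is a leaf},\\ \sum_{\beta\text{ child of }\alpha}V_\beta&\text{otherwise},\end{cases}\qquad V_\alpha=m_\alpha+C_1(\delta_jm_\alpha^\theta+\delta_j^r).$$

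We claim that the leaves below $\alpha$ can be mapped admissibly into any bounded measurable set of volume at least $m_\alpha$. For a leaf, choose any point of the set. For an internal node, process the children $\beta$ in turn. Apply Lemma 3 to the remaining set with $m=m_\beta$ and $\delta=\delta_{j+2}$, assign the resulting subset to $\beta$, and delete its $\delta_{j+2}$-neighborhood. This removes volume at most $V_\beta$, so enough remains for the other children. The claim follows by induction.

It remains to bound the volume at the root. For $\alpha=(j,t)$, put
$$b_\alpha=M^r\mu_j(t),\qquad\varepsilon_\alpha=2^{-j}b_\alpha^{-1/r}.$$
Since $F_\mu(t)\le M$, we have $\varepsilon_\alpha\le1$, and hence $\delta_j^r\le13^r\varepsilon_\alpha b_\alpha$. By (5), $\delta_jm_\alpha^\theta\le13\varepsilon_\alpha(m_\alpha+b_\alpha)$. Consequently every node, including each leaf, satisfies
$$V_\alpha\le(1+C\varepsilon_\alpha)\sum_{\beta\text{ child of }\alpha}V_\beta+C\varepsilon_\alpha b_\alpha.$$
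By (9), the $\varepsilon_\alpha$ on the path from the root to a leaf $\xi$ sum to at most $2F_\mu(\xi)/M\le2$. The product of the factors $1+C\varepsilon_\alpha$ along any path is therefore bounded by a constant. Unrolling the recursion gives
$$V_{\rm root}\le C\sum_\alpha\varepsilon_\alpha b_\alpha\le CM^{r-1}\sum_j2^{-j}\sum_{t\in\mathcal N_j}\mu_j(t)^\theta\le CM^{r-1}S(\mu).$$
By Lemma 1, $S(\mu)\le16I(\mu)\le16M$. A cube of volume $CM^r$ is thus sufficient. ∎

We can now prove the main result.

**Theorem 2 (Optimal multiplier for an arbitrary uncertainty set).** *For each $r\ge2$ there is a constant $C_r$ such that every compact uncertainty set satisfies*
$$C_r^{-1}\,\mathcal M_r(\Xi)^2\ \le\ \lambda_r(\Xi)\ \le\ C_r\,\mathcal M_r(\Xi)^2.$$
*In particular, $r$ prices suffice at a finite multiplier if and only if $\mathcal M_r(\Xi)<\infty$.*

*Proof.* Both $\lambda_r$ and $\mathcal M_r^2$ scale linearly with the metric, so we assume $\Delta=1$.

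Suppose first that $\Xi$ is finite. The upper bound is Lemma 4. For the lower bound, let $w:\Xi\to[0,L]^r$ be admissible. Lemmas 1 and 2 give $I(\mu)\le C_2L$ for all $\mu$, with $C_2$ depending only on $r$.

As in Fernique's work [11], this bound on averages yields a uniform bound for one measure. The function $\widetilde F_\mu(\xi)=\min\{F_\mu(\xi),2C_2L\}$ is continuous in $\mu$, since there are finitely many distinct balls. Apply Kakutani's fixed-point theorem to the correspondence that sends $\mu$ to the probability measures supported on the maximizers of $\widetilde F_\mu$. A fixed point satisfies
$$\max_\xi\widetilde F_\mu(\xi)=\int\widetilde F_\mu\,d\mu\le I(\mu)\le C_2L.$$
The truncation is therefore inactive, and $\mathcal M_r(\Xi)\le C_2L$.

Now let $\Xi$ be compact, and let $\Xi'$ range over its finite subsets of diameter $1$. The conditions in Theorem 1(2) are closed in the compact product space $([0,1]^r)^\Xi$, and each involves two points. Hence $\lambda_r(\Xi)=\sup\lambda_r(\Xi')$. It remains to compare $\mathcal M_r(\Xi)$ with $\sup\mathcal M_r(\Xi')$.

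Push a measure $\mu$ on $\Xi$ forward to $\Xi'$ by a nearest-point map. The resulting measure gives $B(\xi,s)$ mass at least $\mu(B(\xi,s/2))$ for each $\xi\in\Xi'$. Thus $\mathcal M_r(\Xi')\le\sqrt2\,\mathcal M_r(\Xi)$.

Conversely, take increasing finite sets $\Xi^{(k)}$ of diameter $1$ with dense union, and measures $\mu^{(k)}$ on them that attain (2) within $1/k$. Pass to a subsequence that converges weakly to some $\mu$. Given $\xi\in\Xi$, choose $\xi^{(k)}\in\Xi^{(k)}$ tending to $\xi$. Since balls are closed, for every $s>0$ we have
$$\mu(B(\xi,s))\ge\limsup_k\mu^{(k)}(B(\xi^{(k)},s/2)).$$
Fatou's lemma gives $\mathcal M_r(\Xi)\le\sqrt2\,\sup\mathcal M_r(\Xi')$. ∎

The proof uses only that $d$ is a metric. In particular, $C_r$ does not depend on the number of uncertain parameters.

### 3.2 Optimal multipliers for standard uncertainty sets

Theorem 2 reduces the standard cases to one-dimensional integrals.

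**Theorem 3 (The threshold $2n+1$).** *Fix $n\ge1$.*

1. *Let $\Xi$ be a finite union of polytopes whose largest dimension is $n$. Then $\lambda_r(\Xi)<\infty$ if and only if $r\ge2n+1$.*
2. *For fixed $r\ge2$,*
$$\lambda_r(\Xi_K)=\begin{cases}\Theta(K^{2n/r-1})&\text{if }r<2n,\\ \Theta(\log^2K)&\text{if }r=2n,\\ \Theta(1)&\text{if }r>2n.\end{cases}$$
3. *Let $\Xi=[0,1]^n$, and allow an absolute error $\epsilon\in(0,1/8]$ in $(\mathcal R)$. Then the least multiplier has the order given in the second statement, with $1/\epsilon$ in place of $K$.*

*Proof.* Suppose that a probability measure $\nu$ satisfies $\nu(B(\xi,s))\le\psi(s)$ for all $\xi$. For any $\mu$, Fubini's theorem gives
$$\int\mu(B(\xi,s))\,d\nu(\xi)=\int\nu(B(z,s))\,d\mu(z)\le\psi(s).$$
Replacing the supremum in (2) by a $\nu$-average and applying Jensen's inequality, we obtain
$$\mathcal M_r(\Xi)\ge\int_0^{\sqrt\Delta}\psi(\rho^2)^{-1/r}\,d\rho. \tag{10}$$

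For the first statement, the uniform measure on an $n$-dimensional member of the union satisfies this hypothesis with $\psi(s)=O(s^n)$. In the other direction, let $\mu$ be the average of the uniform measures on all the polytopes. Shrinking a polytope that contains $\xi$ toward $\xi$ shows that $\mu(B(\xi,s))=\Omega(s^n)$, uniformly in $\xi$ and $s\le\Delta$. Thus $\mathcal M_r(\Xi)$ is finite exactly when $\rho^{-2n/r}$ is integrable at zero, that is, when $r>2n$. Theorem 2 settles $r\ge2$, and $\lambda_1\ge\lambda_2=\infty$ settles $r=1$.

For the second statement, the uniform measure on $\Xi_K$ gives every ball of radius $s\le\Delta$ mass $\Theta((s+1/K)^n)$. Using this measure in both (2) and (10) yields
$$\mathcal M_r(\Xi_K)=\Theta\Big(\int_0^{\sqrt\Delta}(\rho^2+1/K)^{-n/r}\,d\rho\Big).$$
Since $n/2\le\Delta\le n$, the integral has order $K^{n/r-1/2}$, $\log K$ or $1$ in the three cases.

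For the third statement, rounding $\xi$ down to the grid with $K=\lceil n/\epsilon\rceil$ changes $\mathcal Q$ by at most $\epsilon$. This gives the upper bound. For the lower bound, the proof of Theorem 1 with error $\epsilon$ gives $\lambda|w(z)-w(\xi)|^2\ge d(z,\xi)-2\epsilon$. For distinct points of the grid with $K=\lfloor1/(4\epsilon)\rfloor$, the right-hand side is at least $d(z,\xi)/2$. Hence $2\lambda\ge\lambda_r(\Xi_K)$. ∎

The first statement covers the mixed-integer points of any polytope, provided they contain a segment. Integer parameters affect the size of the multiplier, but only the continuous dimension determines the number of prices.

## 4 Computing Worst-Case Realizations on Grids

Lemma 4 does not produce a compact optimization model. On grids we can obtain one, with a continuous copy variable as in [1]. The construction adapts the reflection technique of Kaibel and Pashkovich [19] by reflecting a parameter and a price simultaneously.

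For a map $w$, we call $(\xi,w(\xi),|w(\xi)|^2)$ the *lift* of $\xi$, and define the affine function
$$\phi_\xi(z,v,s)=s-2w(\xi)^\top v+|w(\xi)|^2.$$
It vanishes at the lift of $\xi$.

**Theorem 4 (Compact linear formulation).** *Let $K=2^J$ with $J\ge1$, let $N=nJ$, and let $r\ge2$. There are a map $w:\Xi_K\to[0,1]^r$, a multiplier $\lambda$ of the order in Theorem 3(2), and a polyhedron $P\subseteq\operatorname{conv}(\Xi_K)\times[0,1]^r\times\mathbb R$ with the following properties.*

1. *$P$ contains all lifts, and $\lambda\phi_\xi(z,v,s)\ge\|z-\xi\|_1$ for all $(z,v,s)\in P$ and $\xi\in\Xi_K$.*
2. *$P$ is an affine image of a system with $2N$ variables and $4N+2n+2r$ inequalities.*
3. *Adding $N$ binary variables and $2N$ inequalities to this system describes exactly the set of lifts.*

*For $r=4n$, one can take $\lambda\le4$ for all $n$ and $K$.*

*Proof.* We build the integer grid $\{0,\dots,K-1\}^n$ by $N$ doublings and rescale at the end. We start from the single scenario $0$, with $w(0)=0$ and $P=\{0\}$, and maintain the first property with $\lambda=1$.

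At step $m$, choose the parameter index $i\equiv m\pmod n$ and the price index $l\equiv m\pmod r$. Currently $\xi_i$ ranges over $\{0,\dots,k-1\}$, where $2k=2^{\lceil m/n\rceil}$, and $w_l$ takes values in an interval $[0,L_l]$. Choose $\gamma_m\in[\sqrt{2k},2\sqrt{2k}]$, which may be taken to be an integer, and put $b=2L_l+\gamma_m$. Define an affine involution $\sigma$ by
$$z_i\mapsto2k-1-z_i,\qquad v_l\mapsto b-v_l,\qquad s\mapsto s+b(b-2v_l),$$
with all other coordinates unchanged. It preserves $s-|v|^2$. We extend $w$ to the doubled grid by declaring the reflections of the old lifts to be the new lifts. The new value of $L_l$ is $b$.

The new polyhedron $P'$ consists of the points $(z+\zeta e_i,\ v+\tau e_l,\ s+b\tau)$ with $(z,v,s)\in P$ and
$$|\zeta|\le\gamma_m\tau,\qquad|\bar\zeta|\le\gamma_m\bar\tau,\qquad\text{where}\quad\bar\zeta=2k-1-2z_i-\zeta,\quad\bar\tau=b-2v_l-\tau.$$
Applying $\sigma$ exchanges $(\zeta,\tau)$ and $(\bar\zeta,\bar\tau)$, so $P'$ is invariant under $\sigma$. At an old lift, the choice $\zeta=\tau=0$ is feasible, because $\bar\tau\ge\gamma_m$ and $|\bar\zeta|\le2k\le\gamma_m^2$. Hence $P'$ contains all old and new lifts.

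Let $\xi$ be an old scenario. Passing from a point of $P$ to a corresponding point of $P'$ increases $\phi_\xi$ by
$$\tau(b-2w_l(\xi))\ge\gamma_m\tau\ge|\zeta|,$$
and increases $\|z-\xi\|_1$ by at most $|\zeta|$. So the required inequality holds on $P'$ for old scenarios. It holds for new scenarios by symmetry: both $\|z-\xi\|_1$ and $\phi_\xi=(s-|v|^2)+|v-w(\xi)|^2$ are unchanged when the point and the scenario are reflected together.

Each step adds two variables and four inequalities. For the third property, add a binary variable $\beta$ with $\tau\le b\beta$ and $\bar\tau\le b(1-\beta)$. Starting from an old lift, $\beta=0$ leaves it fixed and $\beta=1$ reflects it.

After the last step, let $L=\max_lL_l$. Divide $z$ and $\xi$ by $K$, $v$ and $w$ by $L$, and $s$ by $L^2$, and add the box constraints on $z$ and $v$. All three properties then hold with $\lambda=L^2/K$. Moreover,
$$L_l=\sum_{m\equiv l\ (\mathrm{mod}\ r)}\gamma_m\,2^{\lfloor(N-m)/r\rfloor}\le3\sqrt K\sum_{a=0}^{N-1}2^{a(1/r-1/(2n))},$$
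because $\gamma_m\le3\cdot2^{m/(2n)}$. This gives the three orders. For $r=4n$ and $\gamma_m=\sqrt{2k}$, the first sum is at most $\sum_{a\ge0}\sqrt K\,4^{-a}2^a=2\sqrt K$, so $\lambda\le4$. ∎

Suppose that $\mathcal Y$ is a polyhedron and that (A) holds on $\operatorname{conv}(\Xi_K)$. Theorem 4 gives, for every $\xi\in\Xi_K$,
$$\mathcal Q(x,\xi)=\min\big\{c^\top x+q^\top y+\lambda\phi_\xi(z,v,s):\ y\in\mathcal Y,\ (z,v,s)\in P,\ Tx+Wy\ge h(z)\big\}.$$
This is a linear program whose constraints do not involve $\xi$ and whose objective is affine in the lift of $\xi$. Its dual, combined with the third property, is a mixed-integer linear program for the worst-case realization. That program has $n\log_2K$ binary variables, and they reach the dual constraints only through the $r$ prices. Further linear constraints on $\xi$, such as a budget, can be added directly.

## 5 Conclusions

The least multiplier at which right-hand side uncertainty can be replaced by $r$ uncertain prices is determined, up to a factor depending on $r$, by a majorizing measure functional of the uncertainty set. Continuous uncertainty of dimension $n$ needs exactly $2n+1$ prices, and these must be irregular functions of the parameters. On grids, the same number keeps the multiplier bounded as the mesh is refined, within a linear formulation of logarithmic size.

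Three limitations suggest further work. The constants in Theorem 2 grow with $r$, so the theorem is not sharp when $r$ grows with the instance. Like any exact penalty, ours must be scaled by a Lipschitz constant, which may be hard to estimate. Finally, we have not tested the formulation of Section 4 numerically, and we make no claim about its running time.

## References

[1] A. Subramanyam. A Lagrangian dual method for two-stage robust optimization with binary uncertainties. *Optim. Eng.* 23, 2022. arXiv:2112.13138.

[2] A. Subramanyam, M. El Tonbari, K. Kim. Data-driven two-stage conic optimization with zero-one uncertainties. arXiv:2001.04934.

[3] H. Lefebvre, A. Subramanyam. Correction to: A Lagrangian dual method for two-stage robust optimization with binary uncertainties. arXiv:2411.04307.

[4] M. J. Feizollahi, S. Ahmed, A. Sun. Exact augmented Lagrangian duality for mixed integer linear programming. *Math. Program.* 161, 2017.

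[5] S. Ahmed, F. G. Cabral, B. Freitas Paulo da Costa. Stochastic Lipschitz dynamic programming. *Math. Program.* 191, 2022.

[6] H. Deng, W. Xie. On the ReLU Lagrangian cuts for stochastic mixed integer programming. arXiv:2411.01229.

[7] J. Zou, S. Ahmed, X. A. Sun. Stochastic dual dynamic integer programming. *Math. Program.* 175, 2019.

[8] R. Balka, T. Keleti. Lipschitz images and dimensions. arXiv:2308.02639.

[9] C. G. Moreira. Hausdorff measures and the Morse–Sard theorem. *Publ. Mat.* 45, 2001.

[10] *Sets of critical values and a conjecture of Yomdin.* Preprint, arXiv:2612.45652.

[11] X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* 480, 1975; and Caractérisation de processus à trajectoires majorées ou continues. *Lecture Notes in Math.* 649, 1978.

[12] M. Talagrand. Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.* 18, 1990.

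[13] W. Bednorz. A theorem on majorizing measures. *Ann. Probab.* 34, 2006.

[14] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[15] L. I. Hedberg. On certain convolution inequalities. *Proc. Amer. Math. Soc.* 36, 1972.

[16] W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

[17] D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.

[18] M. Bădoiu, J. Chuzhoy, P. Indyk, A. Sidiropoulos. Embedding ultrametrics into low-dimensional spaces. *Proc. SoCG*, 2006.

[19] V. Kaibel, K. Pashkovich. Constructing extended formulations from reflection relations. *Proc. IPCO*, 2011.
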